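# Noise Can Destroy Uniqueness: Stochastic Prediction Equilibria with Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graf, Harks and Markl give conditions under which random prediction errors make dynamic traffic equilibria unique. One condition is that predictions depend only on the past. We determine how far it can be relaxed in Vickrey's queuing model with one commodity, when drivers foresee queues for $H$ time units. Errors are either of logit type, or i.i.d. on the edges with mean zero and a bounded density.

On each acyclic network with bounded inflow, uniqueness persists for sufficiently small $H$. However, for every such error model and every $H>0$, there is a single-source series-parallel network with piecewise constant inflow that has exactly one equilibrium without errors and several with errors. For logit and Gaussian errors, computing an equilibrium to inverse-polynomial accuracy is PPAD-hard on series-parallel networks. For edge errors on acyclic networks, the total travel times of two equilibria can differ by an arbitrary factor, even if the inflow is a single pulse of constant rate.

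## 1 Introduction

Drivers choose their routes from forecasts, and forecasts are inexact. Modelling the errors is usually thought to simplify traffic assignment: route choice becomes a continuous function of travel times, ties disappear, and equilibria tend to become unique.

Graf, Harks and Markl [GHM24] develop this idea for dynamic traffic assignment. In their *stochastic prediction equilibrium* (SPE), a particle draws a noisy prediction at every node and takes the first edge of the path that appears fastest. Their uniqueness theorem [GHM24, Theorem 5.14(iii)] asks for error differences with bounded densities and for predictors that are Lipschitz continuous and *causal*, that is, independent of the future flow.

Their framework also contains non-causal predictors. These include the perfect predictor, which underlies Nash flows over time, and a version of it with a limited horizon. Their existence theorem for finite horizons does not need causality, so it is natural to ask whether uniqueness does. We show that it does, and that the errors themselves can be the cause of multiplicity.

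### 1.1 Our Contribution

We consider Vickrey's model on acyclic networks with one commodity. Predictions are exact for the next $H$ time units and treat the queues as frozen afterwards. They are disturbed either by logit errors or by i.i.d. edge errors with mean zero and a bounded density.

1. For bounded inflow, there is a unique SPE if $BLUH$ is below a constant that depends only on the graph (Theorem 3.1). Here $B$ bounds the error densities, $L$ is a Lipschitz constant of the predictor and $U$ bounds the flow rates.
2. For every error model there is a series-parallel graph which, for every $H>0$, carries a single-source instance with several SPE but only one error-free equilibrium (Theorem 5.3). The inflow is piecewise constant. The product $BLUH$ stays bounded as $H\to0$, so on this graph only the constant in the first result can be improved.
3. For logit and Gaussian errors and any fixed $H>0$, finding an SPE of inverse-polynomial accuracy is PPAD-hard on series-parallel networks (Theorem 5.6).
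4. For edge errors, the ratio between the total travel times of two SPE is unbounded, even with one source whose inflow is constant on an interval and zero afterwards (Theorem 5.7).

The negative results rest on two mechanisms. First, a chain of doubled edges looks faster than it is, because a particle compares the best of many noisy paths. Unbiased errors therefore act like tolls, and later particles can overtake earlier ones. Second, a saturated queue hides additional traffic until it runs empty. Many groups can then react to the same signal while hardly disturbing one another, which amplifies the signal. Together these mechanisms produce feedback loops.

Section 2 describes the model and Section 3 proves the positive result. Section 4 builds the gadgets, and Section 5 assembles them into networks.

### 1.2 Related Work

**Static Models.** Stochastic user equilibria go back to Daganzo and Sheffi [DS77]. Sheffi and Powell [SP82] proved their uniqueness under standard assumptions. It is a classical observation that logit choice favours routes with many overlapping variants (see [DS77]). We use this bias, and its analogue for edge errors, as a tool.

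**Dynamic Models.** Without errors, a single source with constant inflow and a single sink give unique earliest arrival times [OSV21]; see also [CCL15]. Iryo [Iry11] found multiple equilibria with several origin-destination pairs. Mounce and Smith [MS07] showed that route costs in the bottleneck model need not be monotone. Logit equilibria with perfect foresight were studied by Han [Han03].

The closest earlier work concerns tolls. Rosner, Schröder and Vargas Koch [RSV26] showed that deterministic equilibria with tolls need not have unique costs. Graf, Ritter and Vargas Koch [GRV26] analyse the long-term behaviour of that model, in which overtaking is a main difficulty. Our networks have no tolls, and their routing operator is single-valued and Lipschitz continuous, so the multiplicity cannot come from tie-breaking. Our hardness proof starts from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [DFHM22].

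## 2 Model

Let $G=(V,E)$ be an acyclic directed graph, possibly with parallel edges, in which every node can reach the sink $t$. Each edge has a capacity $\nu_e>0$ and a free-flow time $c_e^0>0$. Flow enters at the nodes $v\ne t$ at bounded measurable rates $u_v$, starting at time $0$.

### 2.1 Physical Flow Model

A queue with capacity $\nu$ and cumulative inflow $F$ has length
$$z(\theta)=\max_{0\le\xi\le\theta}\bigl[F(\theta)-F(\xi)-\nu(\theta-\xi)\bigr].$$
Its cumulative output is
$$O(\theta)=F(\theta)-z(\theta)=\min_{0\le\xi\le\theta}\bigl[F(\xi)+\nu(\theta-\xi)\bigr].\tag{1}$$
Thus $O'=\nu$ where $z>0$, and $O'=\min\{F',\nu\}$ elsewhere. A particle arriving at time $\theta$ leaves the queue at $\ell(\theta)=\theta+z(\theta)/\nu$.

An edge consists of such a queue followed by the delay $c_e^0$. Its travel time is $c_e(\theta)=c_e^0+z_e(\theta)/\nu_e$. A flow is *feasible* if it obeys these dynamics and conserves flow at all nodes except $t$. We write $f_e^+$ and $f_v^+$ for the inflow rates of edges and nodes.

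A *split* is a family of measurable functions $r_e\ge0$ that sum to $1$ over the outgoing edges of each node $v\neq t$. Processing the nodes in topological order shows that a split determines a unique feasible flow $f[r]$ with $f_e^+=r_ef_v^+$ for $e=vw$.

**Lemma 2.1.** *Queues have the following properties.*

*(a) We have $O(\ell(\theta))=F(\theta)$, and $\ell(\theta')-\ell(\theta)\ge(F(\theta')-F(\theta))/\nu$ for $\theta'\ge\theta$. If $F(\theta_0)=0$ and $\theta\ge\theta_0$, then*
$$\theta_0+F(\theta)/\nu\le\ell(\theta)\le\theta+F(\theta)/\nu.$$

*(b) Any two inflows satisfy*
$$|z(\theta)-\tilde z(\theta)|+\int_0^\theta|O'-\tilde O'|\le\int_0^\theta|F'-\tilde F'|.$$

*Proof.* The queue is served at rate $\nu$ on $(\theta,\ell(\theta))$. Together with $z'\ge F'-\nu$ and $z\le F$, this gives (a).

For (b) we use the argument of [CT80]. If $F'\ge\tilde F'$, then $z\ge\tilde z$ and hence $O'\ge\tilde O'$, so (b) holds with equality. In general, compare both inflows with the rate $\max\{F',\tilde F'\}$ and apply the triangle inequality. ∎

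### 2.2 Behavioural Model

Fix a *look-ahead* $H\in[0,\infty]$. For a path $p=(e_1,\dots,e_m)$ to $t$, put
$$\xi_0=\theta,\qquad \xi_k=\xi_{k-1}+c_{e_k}(\min\{\xi_{k-1},\theta+H\}),\qquad C_p^H(\theta,f)=\xi_m-\theta.$$
This is the limited-horizon predictor suggested in [GHM24, Section 4.2.1]. It is the instantaneous predictor for $H=0$ and the perfect predictor for $H=\infty$.

Particles perceive $C_p^H$ plus an error. An *error model* is one of the following.

- **Logit errors.** The paths have independent errors with distribution function $1-\exp(-e^{x/\beta})$, for a fixed $\beta>0$.
- **Edge errors.** The error of $p$ is $\sum_{e\in p}\varepsilon_e$. The $\varepsilon_e$ are i.i.d. and integrable, with mean zero and a bounded density.

In both cases, the difference between the errors of two distinct paths has a density bounded by a constant $B$ that depends only on the error model. For $e=vw$, let $r_e(f)(\theta)$ be the probability that the perceived shortest $v$-$t$-path starts with $e$. By [GHM24, Proposition 5.10], the equilibrium condition takes the following form.

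**Definition 2.2.** An *SPE* is a feasible flow with $f_e^+=r_e(f)f_v^+$ almost everywhere for all $e=vw$. If the total inflow volume is finite, a *$\delta$-SPE* is a feasible flow for which $\sum_{e=vw}\|f_e^+-r_e(f)f_v^+\|_1$ is at most $\delta$ times that volume. An *error-free equilibrium* is a feasible flow that, at almost all times, only enters first edges of paths minimising $C_p^H$.

Let $P$ be the largest number of paths from a node to $t$. Suppose that all predicted costs change by at most $\Delta$. The perceived order of two given paths then changes with probability at most $2B\Delta$. Hence the choice at a node changes with probability at most $P^2B\Delta$, and the choice probabilities satisfy
$$\sum_e|r_e-\tilde r_e|\le2|V|P^2B\Delta.\tag{2}$$

## 3 Existence and Uniqueness for Short Look-Ahead

Let $U>0$ bound the node inflow rates of all feasible flows. For feasible flows $f,g$ put
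$$D_{f,g}(\theta)=\sum_e\int_0^\theta|f_e^+-g_e^+|.$$
Each $c_e$ is Lipschitz continuous in time with constant $1+U/\nu_e$. By Lemma 2.1(b), its values under $f$ and $g$ differ by at most $D_{f,g}(\theta)/\nu_e$ up to time $\theta$.

Induction along a path shows that $C_p^H$ is Lipschitz continuous in $\theta$, uniformly over feasible flows. It also gives a constant $L>0$, which can be chosen independently of $H$, with
$$|C_p^H(\theta,f)-C_p^H(\theta,g)|\le L\,D_{f,g}(\theta+H)\quad\text{for all }p,\theta,f,g.\tag{3}$$

**Theorem 3.1.** *If $6|V|^2P^2\cdot BLUH\le1$, then there is exactly one SPE.*

*Proof.* Let $r,\tilde r$ be splits with flows $f,g$, and put $d_e=\int_0^\theta|f_e^+-g_e^+|$. At every node $v\ne t$, Lemma 2.1(b) gives
$$\sum_{e\in\delta^+(v)}d_e\le\sum_{e\in\delta^-(v)}d_e+U\int_0^\theta\sum_{e\in\delta^+(v)}|r_e-\tilde r_e|.$$
Sum this over a proper initial segment of a topological order. The inner edges cancel, and no edge enters the segment. Since every edge leaves one of these segments,
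$$D_{f,g}(\theta)\le|V|U\int_0^\theta\sum_e|r_e-\tilde r_e|.\tag{4}$$

Put $a=6|V|^2P^2BLU$. The splits form a complete metric space under the Bielecki-type distance
$$\operatorname*{ess\,sup}_{\theta\ge0}\ e^{-a\theta}\sum_e|r_e(\theta)-\tilde r_e(\theta)|.$$
By (2)–(4), the map $r\mapsto r(f[r])$ has Lipschitz constant at most
$$2|V|^2P^2BLU\,e^{aH}/a\le e/3<1.$$
So it has a unique fixed point. Fixed points induce SPE, and every SPE $f$ is induced by the fixed point $r(f)$. ∎

## 4 Simulating Circuits

We first translate a circuit into threshold choices. We then implement these choices with queues and tolls, and finally replace the tolls by errors. No attempt is made to optimise constants.

### 4.1 Circuits and Threshold Choices

A *circuit* has finitely many variables, each of which is the output of exactly one gate. Every gate involves three distinct variables. A *solution* assigns values in $\{0,1,\bot\}$ subject to the following rules.

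- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [DFHM22, Theorem 2.1]. We assume that each variable is read by at most one gate. This is no restriction, because a tree of PURIFY gates copies Boolean values, and a solution of the enlarged circuit restricts to one of the original circuit.

We introduce 20 *players* for each variable and 60 auxiliary players for each NOR gate. Each player has a *0-option*, a *1-option* and a *threshold*. The options are arranged in *stations*, each of which is a sequence of at most three *blocks*. Every gate has one station:

| Gate | Block 1 | Block 2 | Block 3 |
|---|---|---|---|
| PURIFY | 1-options of the input | 0-options of the first output (threshold 6) and of the second output (threshold 14) | none |
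| NOR | 1-options of both inputs | 0-options of the auxiliary players (threshold 10) | 0-options of the output (threshold 50) |

The 1-options of the auxiliary players of a gate form the only block of a further station. The same holds for the 1-options of each variable that no gate reads. Blocks thus contain at most 60 options, and stations at most 120.

A *load* $y$ divides one unit between the two options of each player. The *signal* $S_o$ of an option $o$ is the total load in the earlier blocks of its station. All 1-options have signal zero.

Consider a player with threshold $\alpha$ whose 0-option has signal $S$. It *rejects* its 0-option if $S\ge\alpha+4$, and it rejects its 1-option if $S\le\alpha-4$. A variable *decodes* to $0$ if its 1-options have total load at most $1$, to $1$ if they have total load at least $19$, and to $\bot$ otherwise.

**Lemma 4.1.**

*(a) If the rejected options have total load at most $1$, then the load decodes to a solution.*

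*(b) Every Boolean solution is decoded from a load $y^*$ with values in $\{0,1\}$ under which every unused option is rejected.*

*Proof.* (a) If the players of a variable reject option $k$, the variable decodes to $1-k$.

At a PURIFY gate, a signal of at most $1$ makes both outputs $0$, and a signal of at least $19$ makes both outputs $1$. Moreover, the first output is $1$ if the signal is at least $10$, and the second is $0$ if the signal is at most $10$.

At a NOR gate with both inputs $0$, block 1 has load at most $2$. The auxiliary players reject their 1-options, so block 2 has load at least $59$ and the output is $1$. If some input is $1$, block 1 has load between $19$ and $40$. Then block 2 has load at most $1$, the signal in block 3 is at most $41$, and the output is $0$.

(b) Let the players of each variable use the option given by its value. Let auxiliary players use their 1-option exactly if some input of their gate is $1$. The inequalities above show that all other options are rejected. ∎

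### 4.2 Meters and Stations

Fix $\gamma=2^{-70}$, a tolerance $\eta\in(0,\gamma]$ and a time $t_0>0$. Each option gets its own queue, called its *meter*. If $o$ is the $k$-th option in block $i$ of its station, the meter has capacity and starting time
$$\nu_o=2^k,\qquad t_o=t_0+2(i-1)+1-2^{1-k}.$$

Traffic comes in *groups* of volume $1$, and a *route* leads one group to one meter. Each player is a group whose two routes are its options. Route $o$ is due at its meter at time $t_o$. In addition, every option $o$ has two *filler* groups. Each filler has a single route $p$, which is due at the meter of $o$ at time $t_p=t_o+\gamma$. Let $J$ be the total number of groups.

A *schedule* specifies the rate at which each route feeds its meter. It is *punctual* if every group delivers volume $1$ and every route $p$ delivers only during $[t_p,t_p+\gamma]$. The volumes on the options then form a load. We allow further routes and meters, which carry nothing in a punctual schedule. Two schedules are *close* if their $L^1$-distance on $[0,t_0+6]$, summed over all routes, is at most $2\eta$.

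Let $N$ be the total cumulative output of the meters of a station. Suppose that a particle on route $p$ reaches one of these meters at time $\tau$ and leaves it at $\ell(\tau)$. Its *rank* is
$$R_p(\tau)=N(\ell(\tau)).$$

**Lemma 4.2.** *There are constants $\omega_o\in[0,240]$ with the following property. If a schedule is close to a punctual schedule with load $y$, then, with the signals of $y$,*
$$-\tfrac18\le R_o(\tau)-\omega_o-S_o\le2+\tfrac18\qquad\text{for all options }o\text{ and }\tau\in[t_o,t_o+\gamma].$$

*Proof.* Summing over the options of the station of $o$, put
$$N^*(\tau)=\sum_{o'}\min\{\nu_{o'}(\tau-t_{o'})^+,\,2+y_{o'}\}.$$
This function is $2^{63}$-Lipschitz. In the punctual schedule, the meter of $o'$ receives its entire volume $2+y_{o'}$ during $[t_{o'},t_{o'}+2\gamma]$. By (1), the total output at time $\tau$ lies between $N^*(\tau-2\gamma)$ and $N^*(\tau)$. By Lemma 2.1(b), the output in the given schedule differs from it by at most $2\eta$ up to time $t_0+6$.

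Fix $\tau\in[t_o,t_o+\gamma]$. Let $\mu\in[0,1]$ be the volume that has reached the meter of $o$ by then in the punctual schedule, and put $\tau^*=t_o+\mu/\nu_o$. Lemma 2.1 gives $|\ell(\tau)-\tau^*|\le\gamma+\eta$. In particular $\ell(\tau)\le t_0+6$, so
$$|R_o(\tau)-N^*(\tau^*)|\le2\eta+2^{63}(3\gamma+\eta)<\tfrac18.$$

It remains to evaluate $N^*(\tau^*)$. Let $o_1,o_2,\dots$ be the options in the block of $o$, with $o=o_k$, and let $T=t_{o_1}$. Then $T\le\tau^*\le T+1-2^{-k}$. There are three kinds of terms.

- The terms of earlier blocks reach their final values $2+y_{o'}$ by time $T-\frac12$.
- The terms of later blocks vanish, as do those of $o_j$ with $j>k$.
- For $j\le k$ we have $2^j(\tau^*-t_{o_j})\le2$. The term of $o_j$ is therefore still linear and does not depend on $y$.

Define $\omega_o$ as twice the number of options in earlier blocks plus $\sum_{j<k}2^j(t_o-t_{o_j})$. Then $0\le\omega_o\le240$ and
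$$N^*(\tau^*)=\omega_o+S_o+(2-2^{1-k})\mu.\qquad∎$$

We assign *basic tolls* as follows. A 1-option $o$ pays $-\omega_o$, a 0-option $o$ with threshold $\alpha$ pays $-\omega_o-\alpha$, and a filler route pays $0$. All basic tolls lie in $[-290,0]$. The *cost* of a route is its rank plus its toll.

In the situation of Lemma 4.2, the cost of a player's 0-option minus that of its 1-option is within $\frac94$ of $S-\alpha$. Thus, for arrivals within the due intervals,
$$\text{a rejected option costs at least }\tfrac74\text{ more than the player's other option.}\tag{5}$$

### 4.3 Errors as Tolls

We now turn meters and stations into edges, scaling volume by $\lambda\ge20$ and time by $h>0$. A station becomes an edge into $t$ with capacity $1$. A meter of capacity $\nu$ becomes an edge of capacity $\lambda\nu/h$ into the tail of its station. Both kinds of edges have free-flow time $h$. A rate $\varphi$ at time $\tau$ becomes the rate $\lambda\varphi/h$ at time $h\tau$.

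A particle that enters its meter at time $h\tau$ reaches its station at $h(\ell(\tau)+1)$. By then the station has received volume $\lambda R_p(\tau)$. By Lemma 2.1(a), the particle reaches $t$ at a time in
$$\bigl[\lambda R_p(\tau),\ \lambda R_p(\tau)+h(\ell(\tau)+2)\bigr].\tag{6}$$
In each application there is a bound $\Theta$, independent of $h$, $\lambda$ and the routing, on all relevant times $\ell(\tau)$. We require
$$h(\Theta+2)\le\min\{1,H\}.\tag{7}$$
The interval (6) then has length at most $\lambda/20$. Also, the particle enters its last edge before time $H$, so its error-free prediction is exact.

Every route reaches its meter along a private *road*. A road is a series of single edges and *double links*, starting with a single edge. A double link is a pair of identical parallel edges. All road capacities equal the maximal network inflow rate, so that roads never have queues. By symmetry, the choice probabilities at a double link are $\frac12$. The split there has no effect downstream.

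Define $\kappa=\beta\ln2$ for logit errors. For edge errors, take two independent errors $\varepsilon,\varepsilon'$ and define
$$\kappa=-\mathbb E\min\{\varepsilon,\varepsilon'\}=\tfrac12\mathbb E|\varepsilon-\varepsilon'|>0.$$
Given tolls $b_p$ with maximum $b^*$, the road of $p$ gets $n_p$ double links, where
$$|n_p-\lambda(b^*-b_p)/\kappa|\le1,\qquad n_p=0\ \text{ if }b_p=b^*.$$
It has one single edge unless stated otherwise. No tolls are charged in the resulting network.

**Lemma 4.3.** *Fix the tolls and $\delta>0$. The following holds for all sufficiently large $\lambda$, even if the roads have $O(\lambda)$ single edges. Suppose that a particle chooses between routes whose error-free predicted arrival times lie, up to a common shift, in $[\lambda R_p,\lambda R_p+\lambda/20]$. Then, with probability at least $1-\delta$, its choice minimises $R_p+b_p$ up to $\frac12$.*

*For fixed logit or Gaussian errors and one single edge per road, $\lambda$ can be polynomial in $1/\delta$, the range of the tolls and the number of routes.*

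*Proof.* All $2^{n_p}$ paths along route $p$ have the same error-free prediction. Let $Y_p$ be their smallest error.

For logit errors, $Y_p+\kappa n_p$ is distributed like a single error. For edge errors, $Y_p$ is the sum of $n_p$ independent minima of mean $-\kappa$ and $O(\lambda)$ independent errors of mean zero. In both cases $Y_p/\lambda\to b_p-b^*$ in probability, in the second by the law of large numbers.

So for large $\lambda$, with probability at least $1-\delta$, all routes satisfy $|Y_p/\lambda-b_p+b^*|\le\frac1{10}$. On this event the chosen route minimises $R_p+b_p$ up to $\frac2{10}+\frac1{20}<\frac12$.

For logit and Gaussian errors with one single edge per road, $Y_p+\kappa n_p$ has second moment $O(n_p+1)$. Chebyshev's inequality and a union bound give the last statement. ∎

## 5 Non-Uniqueness and Hardness

It remains to make particles from a single source behave like separate groups. We give two constructions. The first works for all error models. The second needs edge errors but has a much simpler inflow.

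### 5.1 Series-Parallel Networks

We describe the network in unscaled units. Put
$$\eta=\gamma,\qquad\Lambda=J+9,\qquad t_0=(J+2)\Lambda,\qquad t_1=t_0+J+7,\qquad Q=J+300.$$
Each station gets an additional *express route* with its own meter. Let $\rho$ be the total number of routes, and put $M=\rho(2J+3)Q$. Express meters have capacity $M/\gamma$ and never have a queue. All roads start at the source $s$.

For $j\le J$, group $j$ departs at a constant rate during the *slot* $[j\Lambda,j\Lambda+\gamma]$. Each of its routes $p$ has a road of free-flow time $t_p-j\Lambda\ge2\Lambda$. Its toll $b_p$ is $jQ$ plus its basic toll.

A *closing group* of volume $M$ departs at a constant rate during slot $J+1$. Express roads have free-flow time $t_1-(J+1)\Lambda=2\Lambda-2$ and toll $(J+1)Q$. All tolls are positive, and the express toll is the largest. Every particle is free to use every route.

Put $\delta=\eta/(2(J+M))$ and $\Theta=2t_0+6+J+M$. Choose $\lambda$ by Lemma 4.3 and $h$ by (7). The graph is series-parallel and does not depend on $h$.

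The split $x$ at $s$ determines all travel times. Write $\Psi(x)$ for the resulting choice probabilities at $s$ during the slots. The SPE correspond exactly to the fixed points of $\Psi$. Call a route *bad* at a departure time if its cost exceeds the minimum cost by more than $\frac12$. By Lemma 4.3,
$$\Psi(x)\text{ gives the bad routes total probability at most }\delta.\tag{8}$$

**Proposition 5.1.** *Every $\delta$-SPE of this network decodes to a solution of the circuit, and every Boolean solution is decoded from some SPE. Here the load of a 1-option is the unscaled volume it receives in its player's slot.*

*Proof.* We first show that the closing group keeps the other groups on their own routes.

**Claim 5.2.** *Suppose that at most volume $\eta$ of the closing group uses bad routes. Then, throughout each slot $j\le J$, all routes that do not belong to group $j$ are bad.*

*Proof.* Closing traffic reaches express meters during $[t_1,t_1+\gamma]$. It reaches the other meters no earlier than $t_0+\Lambda>t_1+\gamma$.

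Some route receives closing volume at least $M/\rho$. Within the last unit of this volume there is a departure time at which that route is not bad. Its cost is then at least $M/\rho-1$, by Lemma 2.1(a).

Let $X$ be the closing volume on the express route of any station. At the same departure time, this express route costs at most $J+X+(J+1)Q$. Hence
$$X\ge M/\rho-2-J-(J+1)Q\ge(J+1)Q.$$

Now consider a departure in slot $j\le J$.

- On a route of group $j$, the particle leaves its meter by time $t_0+6+J/2<t_1$. Its rank is at most $J$, so its cost is at most $jQ+J$.
- An express route or a route of a later group has toll at least $(j+1)Q-290=jQ+J+10$.
- On a route of an earlier group, the particle reaches its meter no earlier than $t_0+\Lambda$. It ranks behind the express volume of its station, so its cost is at least $(J+1)Q$.

This proves the claim. ∎

Consider a $\delta$-SPE. By (8), the volume on bad routes is at most $2\delta(J+M)=\eta$. By the claim, this includes all volume of the groups $j\le J$ that uses foreign routes.

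Move that volume to the 0-option of its group, or to the only route in the case of a filler, and drop the closing group. The resulting schedule is punctual, is close to the actual schedule, and has the load specified in the statement. By (5), rejected options are bad throughout their slots. Their total load is therefore at most $\eta$, and Lemma 4.1(a) applies.

Conversely, take a Boolean solution and the load $y^*$ from Lemma 4.1(b). It prescribes one route $p_j$ to each group $j\le J$. Consider the continuous splits at $s$ on the union of the slots. They form a closed convex set in the supremum norm. By (2)–(4), $\Psi$ is continuous on this set. Its image is equicontinuous, because predictions are uniformly Lipschitz in time.

On each slot $j\le J$, let $\Pi$ be the pointwise Euclidean projection onto the probability vectors with $x_{p_j}\ge1-\delta$. On the closing slot, let $\Pi$ be the identity. By the theorems of Arzelà–Ascoli and Schauder, there is an $x$ with $x=\Pi(\Psi(x))$.

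On the closing slot we have $x=\Psi(x)$, so (8) gives the hypothesis of Claim 5.2. The other groups send at most volume $\delta J\le\eta$ to non-prescribed routes. The schedule is thus close to a punctual one with load $y^*$. By the claim and (5), every route other than $p_j$ is bad throughout slot $j$.

Now (8) gives $\Psi(x)_{p_j}\ge1-\delta$ on slot $j$. The projection therefore changes nothing, and $x=\Psi(x)$. This SPE decodes to the given solution. ∎

**Theorem 5.3.** *For every error model there are a series-parallel graph and a constant $C$ with the following property. For every $H\in(0,\infty]$, one can choose capacities, positive free-flow times and a piecewise constant inflow of bounded support at the single source such that:*

*(i) there are two SPE with different path travel times, and continuum many SPE if the inflow is repeated with a sufficiently long period;*

*(ii) there is exactly one error-free equilibrium;*

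*(iii) if $H\le1$, the constants of Section 3 can be chosen with $BLUH\le C$.*

*Proof.* Take two PURIFY gates. The first has input $w_1$ and outputs $w_2,w_3$. The second has input $w_2$ and outputs $w_1,w_4$. Build the network above, with equality in (7). It has four stations.

(i) The all-zero and all-one assignments are solutions, so Proposition 5.1 gives two SPE. A 0-option has signal $0$ under one prescribed load and signal $20$ under the other. By Lemma 4.2 and (6), its travel times in the two SPE differ by at least $17\lambda$ during its slot.

Under every routing, the network is empty by time $\lambda(J+M)+1$. If the inflow is repeated with a longer period, the predictions at $s$ during the slots only involve queues of the current period. Either SPE can thus be chosen in each period independently.

(ii) Suppose that a non-express route $p$ carries positive volume, and let $q$ be the express route of its station. For almost every particle on $p$, positive volume entered $p$ during the preceding unscaled time unit. The road of $q$ is shorter by at least two such units. So this volume enters the station after the particle would enter it via $q$, and before it does via $p$. By Lemma 2.1(a), $p$ is strictly slower than $q$.

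Hence an error-free equilibrium uses only express routes. These have no double links and equal free-flow times, and their only queues are at the stations. A station whose queue is longer than another's receives no inflow and drains at rate $1$. No queue drains faster, so the four queues stay equal.

Whenever the total inflow rate is positive, it is at least $\lambda/(h\gamma)>4$. The queues are then positive, and their equality forces equal inflow rates. This determines the flow. The flow is an equilibrium, since the express route is always a fastest route through its station.

(iii) All rates are $O(1/h)$, so we can take $U=O(1/h)$. Let $f,g$ be feasible flows and put $D=D_{f,g}(\theta+H)$. Their predicted travel times agree on roads and differ by at most $hD$ on a meter. On a station they differ by at most $D+(1+U)hD$. Thus (3) holds with $L=1+(2+U)h=O(1)$. Since $H=(\Theta+2)h$, the product $BLUH$ is bounded. ∎

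**Remark 5.4.** Causality is the only hypothesis of [GHM24, Theorem 5.14(iii)] that has to fail here. Vickrey's loading with positive free-flow times meets the assumptions on the physical model, and the inflow and the error densities are bounded. That theorem requires Lipschitz continuity on all flow vectors, feasible or not. To obtain it, compute the queues in the predictor from edge inflow rates truncated at $U$. This leaves the set of SPE unchanged.

**Remark 5.5.** For $H=\infty$, statements (i) and (ii) also hold in a network whose free-flow times all equal $1$. Take $h=2^{70}$, which makes all road times integers. Add $\max_pn_p$ to each road time and divide the road into links of time $1$, of which $n_p$ are double. Give meters and stations free-flow time $1$.

Up to a common shift, (6) remains valid. Its error term is at most $\lambda/20$ for large $\lambda$, and roads have $O(\lambda)$ single edges, so the same proofs apply. In particular, edge errors of at most one per cent of the free-flow time can destroy uniqueness. So can the Gaussian errors with standard deviation $c_e^0/4$ from [GHM24, Example 5.4].

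**Theorem 5.6.** *Fix $H\in(0,\infty]$, and fix either logit errors with $\beta=1$ or standard Gaussian edge errors. Given a single-source series-parallel network with rational data and piecewise constant inflow of bounded support, and given $1/\delta$ in unary, it is PPAD-hard to find a piecewise constant rational split that induces a $\delta$-SPE.*

*Proof.* The numbers $J$, $\rho$, $M$, $1/\delta$ and the tolls are polynomial in the size of the circuit. By Lemma 4.3 and (7), we can choose $\lambda$ and $1/h$ as polynomially bounded integers. The network can thus be constructed in polynomial time. From a split as in the statement we can compute the load, which decodes to a solution by Proposition 5.1. ∎

The hardness is not caused by the size of the output. Schauder's theorem, applied without $\Pi$, gives an SPE. Applying the argument for (2) to routes instead of paths shows that its split at $s$ and the map $\Psi$ have polynomial Lipschitz constants. Rounding on a grid then gives a $\delta$-SPE of polynomial size.

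### 5.2 Constant Inflow

With edge errors, the groups can also be separated by noise alone. The *total travel time* of a flow is the integral of the travel times of all its particles.

**Theorem 5.7.** *For every model of edge errors, every $H\in(0,\infty]$ and every $K>1$, there is an acyclic single-source network with two SPE whose total travel times differ by a factor greater than $K$. The inflow is constant on one interval and zero elsewhere.*

*Proof.* Use the two-gate circuit from the proof of Theorem 5.3, without express routes or closing group. Choose
$$\eta\le\min\{\gamma,1/K\},\quad\delta=\frac{\eta}{2J},\quad W=\frac{J(J+1)}{\eta},\quad t_0=2,\quad\Theta=J+8.$$
In unscaled units, the inflow at $s$ is $J/\gamma$ on $[0,\gamma]$. For each group $j$, a *corridor* of $m$ single edges leads from $s$ to a new node $s_j$. It has total free-flow time $1$ and the same capacities as a road. The roads of group $j$ start at $s_j$ and have free-flow times $t_p-1$.

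We use the basic tolls, with one change. At the station that holds the 1-options of $w_4$, we increase the actual free-flow time by $\lambda W$ and lower the tolls of all its routes by $W$. Arrival time divided by $\lambda$, plus toll, is unchanged. Choose $\lambda$ by Lemma 4.3 and $h$ by (7).

At $s$, the best perceived travel time through corridor $j$ is $Z_j+A_j$, where $Z_j$ is the sum of the corridor's errors. The $Z_j$ are i.i.d. Moreover, $|A_j|\le A$, where $A$ is a constant plus the sum of the absolute errors outside the corridors. The law of $A$ does not depend on $m$, the time or the flow.

By the Kolmogorov–Rogozin inequality [Rog61], a sum of $m$ i.i.d. non-degenerate variables lies in any fixed bounded interval with probability tending to $0$. Hence, with probability tending to $1$, any two of the $Z_j$ differ by more than $2A$. The particle then takes the corridor with the smallest $Z_j$. So we can choose $m$ such that the choice probabilities at $s$ are always within $\ell^1$-distance $\eta/J$ of the uniform distribution.

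Fix one of the two Boolean solutions and its load $y^*$. Apply the fixed-point argument of Proposition 5.1 jointly to the splits at $s$ on $[0,\gamma]$ and at the nodes $s_j$ on $[1,1+\gamma]$. Project only at the nodes $s_j$.

At the fixed point, making the split at $s$ uniform changes the schedule by at most $\eta$ in $L^1$. Moving all volume to the prescribed routes changes it by at most $2\delta J=\eta$. The schedule is therefore close to a punctual one with load $y^*$. By (5) and Lemma 4.3, the projections change nothing, and we obtain an SPE.

In the all-one SPE, volume at least $19\lambda$ uses the long station. Its total travel time is at least $19\lambda^2W$.

In the all-zero SPE, only the fillers of that station and a volume of at most $\eta\lambda$ use it. The same comparison with all fillers present would therefore give only a constant factor, so we make a last modification. We delete the fillers of the long station, and let $J$ count the remaining groups throughout. We also replace this station by 20 long stations, one for each 1-option of $w_4$, and put $\omega_o=0$ for these options.

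Each of these stations receives volume at most $1+2\eta$, so its option has rank in $[0,1+2\eta]$. The estimate of Lemma 4.2 thus still holds for these options, and it is unaffected for all others. Hence (5) and the construction of both SPE remain valid, as does the lower bound $19\lambda^2W$.

Now the all-zero SPE sends volume at most $\eta\lambda$ through long stations. Apart from the added time $\lambda W$, every particle arrives by time $\lambda(J+1)$, by (6). Its total travel time is therefore at most
$$\lambda^2\bigl(J(J+1)+\eta W\bigr)=2\eta\lambda^2W.$$
The ratio is at least $19/(2\eta)>K$. ∎

Unlike in Remark 5.5, the errors in this construction are large compared with the free-flow times of individual road edges.

## 6 Conclusion

For one commodity on an acyclic network, causality can be relaxed to a look-ahead of order $1/(BLU)$, with a constant depending on the graph. This order cannot be improved in general, and no positive look-ahead guarantees uniqueness on all networks. With look-ahead, unbiased errors can turn a unique equilibrium into several and can make equilibria hard to compute.

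**Open Questions.** Our networks are very large and are tuned to the error distribution. It would be interesting to find the smallest network with several logit equilibria, and to decide whether a fixed instance can have several SPE at every small noise level. We also leave open whether Theorem 5.7 holds for logit errors, and how the best constant in Theorem 3.1 depends on the graph.
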